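# On Generalization from Slowly Mixing Data: A Single-Lag Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for $\varphi$-mixing data lose a polynomial factor when the mixing coefficients decay slowly. For uniformly stable algorithms, the published near-optimal bound also requires the stronger assumption of $\psi$-mixing. We show that neither the polynomial loss nor $\psi$-mixing is necessary. Our tools are two comparison theorems between dependent and independent samples, which assume only that the mixing coefficient is below an absolute constant at a single lag $\tau$. Our guarantees involve $\tau$ and a quantity $\Lambda$ that is bounded under any polynomial decay and is $n^{o(1)}$ for every $\varphi$-mixing sequence. First, a $\gamma$-stable algorithm with loss in $[0,1]$ has generalization gap $O(\Lambda\gamma\log n\log(1/\delta)+\sqrt{\Lambda\log(1/\delta)/n})$. Second, every function class converges uniformly at its i.i.d. rate for $n/\Lambda$ points, up to logarithms. Third, consistent learners for VC classes satisfy the i.i.d. bound for $n/\tau$ points, with no decay assumption and no extra logarithm.

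## 1 Introduction

Learning algorithms are often trained on a single dependent trajectory. A standard model for such data is uniform mixing, or $\varphi$-mixing (Ibragimov, 1962; Yu, 1994; Mohri & Rostamizadeh, 2010). It requires that conditioning on the past changes the law of the future beyond lag $k$ by at most $\varphi(k)$ in total variation.

Existing guarantees depend strongly on how fast $\varphi$ decays. Suppose that $\varphi(k)\asymp k^{-r}$. For a general function class, the blocking method (Yu, 1994; Mohri & Rostamizadeh, 2008) treats $n$ observations as about $n^{r/(1+r)}$ independent ones. For a $\gamma$-stable algorithm, the bound of Mohri & Rostamizadeh (2010) assumes $r>1$ and is vacuous once $\gamma\ge n^{-1/2}$. On independent data, that level of stability already gives a gap of order $n^{-1/2}$ up to logarithms (Feldman & Vondrák, 2019; Bousquet et al., 2020). Fu et al. (2023) recover this rate for dependent data, but they assume $\psi$-mixing, which bounds ratios of probabilities.

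These results leave open whether slowly $\varphi$-mixing data are actually harder to learn from. There are two obstacles. (i) Treating two blocks as independent costs an additive error that only a long gap can make small. (ii) Sharp stability proofs condition on everything outside a block. Under $\varphi$-mixing, a single later observation may reveal the entire block.

We show that slow uniform mixing has no polynomial cost. The main idea is to compare the conditional law of the future with a reference law until their likelihood ratio crosses a threshold. At that time we discard $\tau$ observations and restart the comparison. Each further restart is unlikely, and a stable statistic barely notices the discarded observations. Our contributions are the following.

1. We prove a decoupling inequality (Theorem 3.1) and a domination inequality (Theorem 3.2) that need mixing at one lag only.
2. We extend the stability bound of Bousquet et al. (2020) to $\varphi$-mixing data, for every $r>0$ and even for polylogarithmic decay (Theorem 4.1). The bound is optimal up to one factor of $\log n$.
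3. We transfer the i.i.d. uniform convergence rate of every function class, up to logarithms, with no entropy or boundedness assumption (Theorem 4.2).
4. We determine the worst-case error of consistent learners for VC classes up to constants, with no decay assumption (Theorem 4.3).

## 2 Problem Formulation

This section defines the quantities to be bounded and the model of dependence.

### 2.1 Learning Problem

The sample $Z=(Z_1,\dots,Z_n)$ has coordinates in a standard Borel space $\mathcal Z$. Every $Z_i$ has law $P$, and stationarity is not assumed. We write $X_1,X_2,\dots$ for i.i.d. draws from $P$, and $Pf=\int f\,dP$.

All functions are measurable and all classes are countable. A function on a product space is *$L$-Lipschitz* if changing one coordinate changes it by at most $L$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

**Definition 2.1 (Stability and Generalization Gap).** Let $\ell$ be a loss with values in $[0,M]$. An algorithm $\mathcal A$ is *$\gamma$-stable* (Bousquet & Elisseeff, 2002) if $z\mapsto\ell(\mathcal A(z),w)$ is $\gamma$-Lipschitz on $\mathcal Z^n$ for every $w$. Its gap is
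$$\mathrm{gap}(Z)=\frac1n\sum_{i=1}^n\ell(\mathcal A(Z),Z_i)-\int\ell(\mathcal A(Z),w)\,P(dw).$$

**Definition 2.2 (Uniform Deviation).** For $\mathcal F\subset L^2(P)$, let
$$D_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(Z_i)-Pf\Big|.$$
Let $D_N^{\rm iid}(\mathcal F)$ be the same quantity for $X_1,\dots,X_N$.

### 2.2 Formalization of Dependence

The mixing coefficient is
$$\varphi(k)=\sup\big|\mathbb P(B\mid A)-\mathbb P(B)\big|,$$
where the supremum is over $t\le n-k$, $A\in\sigma(Z_1,\dots,Z_t)$ with $\mathbb P(A)>0$, and $B\in\sigma(Z_{t+k},\dots,Z_n)$. It is nonincreasing in $k$, and we set $\varphi(k)=0$ for $k\ge n$.

**Assumption 2.3 (Single-Lag Mixing).** The integer $\tau\ge1$ satisfies $\varphi(\tau)\le\varphi_0:=10^{-10}$.

This assumption is in force everywhere except in Proposition 4.4. We have not optimized $\varphi_0$.

**Definition 2.4 (Inflation Factor).**
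$$\Lambda=\tau\exp\Big(24\sum_{j\ge0}\varphi(2^j\tau)^{1/2}\Big).$$

**Remark (Size of $\Lambda$).** The sum has at most $1+\log_2n$ nonzero terms, so $\Lambda\le2\tau n^{0.0004}$ always. For the first $n$ terms of an infinite $\varphi$-mixing sequence, $\tau$ can be taken constant and $\Lambda=n^{o(1)}$. Under the classical condition $\sum_j\varphi(2^j)^{1/2}<\infty$, we have $\Lambda=O(1)$. This covers $\varphi(k)=O(k^{-r})$ for every $r>0$, and $\varphi(k)=O((\log k)^{-a})$ for $a>2$.

Fix regular conditional laws for each $Z_{t+1}$ given $Z_1,\dots,Z_t$. For $h\in\mathcal Z^s$, let $\mathbb P_h$ be the resulting law of the sequence continued from $h$. For almost every $h$ and all $k$, the law of $(Z_i)_{i\ge s+k}$ under $\mathbb P_h$ is within total variation $\varphi(k)$ of its unconditional law.

By backward induction on $s$, call $h$ a *history* if it has this property and almost all of its one-step extensions under $\mathbb P_h$ are histories. Almost every prefix of $Z$ is a history, and so is the empty prefix.

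The decay of $\varphi$ enters our analysis only through the following auxiliary estimate.

**Proposition 2.5 (Concentration on an Interval).** Let $I=(s,s+m]\subset[n]$ and $q\ge1$.

(a) If $f$ is a $1$-Lipschitz function of $Z_I$, then $\|f-\mathbb Ef\|_q\lesssim\sqrt{\Lambda mq}$. Moreover, $|\mathbb E_hf-\mathbb Ef|\lesssim\sqrt{\Lambda m}$ for every history $h$ of length $s$.

(b) Let $u$ be bounded with $Pu=0$, and let $S_I=\sum_{i\in I}u(Z_i)$. For all $x>0$,
$$\mathbb P\Big(|S_I|>C\big(\sqrt{\Lambda mx}\,\|u\|_{L^2(P)}+\tau x\|u\|_\infty\big)\Big)\le2e^{-x}.$$
Consequently, $\|S_I\|_q\lesssim\sqrt{\Lambda mq}\,\|u\|_{L^2(P)}+\tau q\|u\|_\infty$.

## 3 Single-Lag Comparison Theorems

We now compare $Z$ with independent data in two ways. Neither comparison involves $\Lambda$.

### 3.1 Decoupling into Independent Blocks

**Theorem 3.1 (Decoupling).** Partition $[n]$ into $m$ intervals. Let $Z^*$ have independent blocks on these intervals, each with the same law as the corresponding block of $Z$. If $F>0$ and $\log F$ is $\lambda$-Lipschitz with $\lambda\le1/\tau$, then
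$$\mathbb EF(Z)\le K^m\big(\mathbb EF(Z^*)^2\big)^{1/2},\qquad K=1.01\,e^{2\lambda(\tau-1)}.\tag{1}$$
In particular, for every $L$-Lipschitz $\Phi$ and every $p\ge1$,
$$\|\Phi(Z)\|_p\le8^{m/p}\big(\|\Phi(Z^*)\|_{2p}+Lp\tau\big).\tag{2}$$

**Remark (Difference from Blocking).** The independent-block lemma of Yu (1994) removes gaps of length $k$ and pays an additive error of order $m\varphi(k)$. The error in (1) is multiplicative, so the inequality remains informative at arbitrarily small probabilities. The law of $Z$ need not be absolutely continuous with respect to that of $Z^*$. The Lipschitz condition absorbs the singular part.

### 3.2 Domination by an I.I.D. Sample

**Theorem 3.2 (Domination).** Let $\rho\ge2\tau\lceil2\log_2n\rceil$ be a positive integer, and let $N=\lceil n/\rho\rceil$. For every class $\mathcal G$ of nonnegative functions,
$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^ng(Z_i)\le C\rho\log(en)\;\mathbb E\sup_{g\in\mathcal G}\sum_{k=1}^Ng(X_k).$$

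**Remark (Few Observations Remember the Past).** Given any past, only $O(\tau)$ observations in the entire future are expected to fall where their conditional density exceeds $16$. This allows us to sort the observations into $O(\log n)$ levels by the length of their memory. After thinning, each level can be coupled into an i.i.d. sample.

## 4 Generalization under Uniform Mixing

We apply the comparison theorems to stability, uniform convergence and PAC learning. We then show that $\beta$-mixing does not suffice.

### 4.1 From Decoupling to Stability

**Theorem 4.1 (Stable Algorithms).** For every $\gamma$-stable algorithm and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\mathrm{gap}(Z)|\le C\left(\Lambda\gamma\log(en)\log\frac e\delta+M\sqrt{\frac{\Lambda\log(e/\delta)}n}\right).$$

**Remark (Near-Optimality).** For i.i.d. data, the worst-case gap has order $\min\{M,\gamma\log(1/\delta)+M\sqrt{\log(1/\delta)/n}\}$ (Nguyen-Cung & Nguyen, 2026a,b; Dewasurendra, 2026). Repeat each of $n/\tau$ i.i.d. points $\tau$ times, so that $\Lambda=\tau$. Run a $\tau\gamma$-stable algorithm on each of the $\tau$ interleaved subsequences and average the losses. This gives a $\gamma$-stable algorithm with the same gap. Hence the dependence on $\Lambda$, $\gamma$, $M$ and $\delta$ is optimal up to the factor $\log(en)$.

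**Remark (Dependent Test Points).** Suppose the sequence continues for $T$ more steps, and compute $\Lambda$ for the longer sequence. By Proposition 2.5(a), the expected average loss on those steps, given the sample, is within $CM\sqrt{\Lambda/T}$ of the risk under $P$.

### 4.2 From Domination to Uniform Convergence

**Theorem 4.2 (Arbitrary Function Classes).** Let $\rho=\lceil\Lambda\rceil+2\tau\lceil2\log_2n\rceil$ and $N=\lceil n/\rho\rceil$. For every $\mathcal F\subset L^2(P)$,
$$D_n(\mathcal F)\le C\log(en)\,D_N^{\rm iid}(\mathcal F).$$

**Remark (Exponents Are Preserved).** If a class has i.i.d. rate $n^{-\alpha}$, then it has rate $n^{-\alpha+o(1)}$ on every $\varphi$-mixing sequence with the same marginal. The loss is at most $O(\log^2n)$ when $\Lambda=O(1)$. The theorem applies equally to localized classes.

**Remark (A Logarithm Is Necessary).** Let $P$ be uniform on $[0,1]$. Let each observation repeat its predecessor with probability $\varphi_0$ and be fresh otherwise, so that $\Lambda=O(1)$. The longest run has length of order $\log n$. For the indicators of $n^3$ equal subintervals, this gives $D_n\gtrsim(\log n)/n$, whereas $D_n^{\rm iid}\le2/n$.

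### 4.3 From Decoupling to PAC Learning

**Theorem 4.3 (Consistent Learners).** Let the $Z_i$ be examples with binary labels, and let $\mathcal H$ have VC dimension $d\ge1$. Suppose $N=\lceil n/\tau\rceil\ge d$. With probability at least $1-\delta$, every classifier in $\mathcal H$ with zero training error has error under $P$ at most
$$C\,\frac{d\log(eN/d)+\log(1/\delta)}N.$$

**Remark (No Dependence on the Decay).** The theorem holds even if $\varphi(k)$ stays at $\varphi_0$ for all $\tau\le k<n$. It is the bound of Blumer et al. (1989) for $N$ independent points, which is tight for worst-case classes and consistent learners (Auer & Ortner, 2007). Repeating each point $\tau$ times shows that it is tight here as well.

### 4.4 Separation from $\beta$-Mixing

Let $\beta(l)$ be the largest, over $t$, total variation distance between the joint law of $(Z_{\le t},Z_{\ge t+l})$ and the product of its two marginals.

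**Proposition 4.4 (Polynomial Loss under $\beta$-Mixing).** Let $r>0$, $n\ge2$ and $1\le k\le n$. There is a sequence with a common marginal and $\beta(l)\le l^{-r}$ for all $l$ such that:

(a) some $(1/k)$-stable algorithm with $M=1$ has $\mathbb E\,\mathrm{gap}\ge k^{-r}/6$;

(b) if $k=\lceil n^{1/(1+r)}\rceil$, some finite class has $D_N^{\rm iid}\le2/N$ for all $N\le n$, but $D_n\ge c_rn^{-r/(1+r)}$ with $c_r>0$.

**Remark (Limits of Blocking).** Under $\beta$-mixing, the analogue of Theorem 4.1 therefore fails for $r<1$, and that of Theorem 4.2 fails for every $r$. The independent-block lemma is valid under $\beta$-mixing, so it cannot by itself yield either theorem.

## 5 Related Work

### 5.1 Learning from Mixing Data

Blocking underlies the bounds of Yu (1994), Mohri & Rostamizadeh (2008) and Kuznetsov & Mohri (2017). Its loss can be avoided under additional structure. Doukhan et al. (1995) use summable coefficients and bracketing. Deb & Mukherjee (2024) show that sufficiently rich classes keep their i.i.d. rates under slow $\beta$-mixing, while their bound for smaller classes is $n^{-r/(1+r)}$ when $r<1$. Ziemann et al. (2024) move the effect of mixing into a burn-in term for the square loss. Online-to-batch conversions (Abélès et al., 2024; Chatterjee et al., 2024) pay an additive term in the mixing coefficient.

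Mohri & Rostamizadeh (2010) and Fu et al. (2023) are the closest works on stability. The former rely on the inequality of Kontorovich & Ramanan (2008), whose constant involves $\sum_k\varphi(k)$.

### 5.2 Proof Techniques

Proposition 2.5 adapts the doubling argument of Ibragimov (1975) and Ottaviani-type inequalities for $\varphi$-mixing sums (Peligrad, 1985). The telescoping sum in Theorem 4.1 is that of Bousquet et al. (2020). Theorem 4.3 uses the classical double-sample argument (Blumer et al., 1989), and Theorem 4.2 uses the decomposition theorem for empirical processes (Talagrand, 2021; Bednorz & Martynek, 2022).

Lemma C.3 is a Poisson variant of the coupling for smoothed adversaries (Haghtalab et al., 2021; Block et al., 2022). Zhou et al. (2026) cut a drifting stream greedily when it moves away from an anchor, and charge a recovery window to each cut. Lemma B.1 uses the same accounting, with random cuts triggered by a likelihood ratio.

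## 6 Conclusion

Slow decay of the uniform mixing coefficients does not change the exponents of generalization for stable algorithms or for arbitrary function classes. For consistent learners in VC classes, one lag determines the worst-case error up to constants.

**Future work and Limitations.** We do not know whether the factor $\log n$ in Theorem 4.1 can be removed, as it can for independent data. Theorem 4.2 loses up to two logarithms, and we have shown only one to be necessary. We do not claim that $\sum_j\varphi(2^j)^{1/2}<\infty$ is the weakest condition for a bounded inflation factor. Our constants are far from practical.

## Appendix A. Proof of Proposition 2.5

**Part (a).** Call $U$ *$\sigma$-subgaussian* if $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Such a variable has variance at most $\sigma^2$. By Hölder's inequality, these constants are subadditive under sums.

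Let $\sigma_j$ be the least constant such that, under every $\mathbb P_h$, every $1$-Lipschitz function of the next $2^j\tau$ or fewer coordinates is $\sigma_j$-subgaussian. Hoeffding's lemma gives $\sigma_0\le\tau$.

Let $f$ be such a function, let $h,h'$ be histories of length $s$, and let $k\ge\tau$. Couple $\mathbb P_h$ and $\mathbb P_{h'}$ so that all coordinates from $s+k$ onward agree on an event $E$ with $\mathbb P(E^c)\le2\varphi(k)$. The two values $U,U'$ of $f$ differ by at most $k$ on $E$. By Cauchy–Schwarz,
$$|\mathbb E[U-\mathbb EU;E]|=|\mathbb E[U-\mathbb EU;E^c]|\le\sigma_j\sqrt{2\varphi(k)},$$
and likewise for $U'$. Dividing by $\mathbb P(E)\ge1-2\varphi_0$ gives
$$|\mathbb E_hf-\mathbb E_{h'}f|\le w:=k+3\sigma_j\sqrt{\varphi(k)}.\tag{3}$$
Averaging over $h'$ gives the same bound for $|\mathbb E_hf-\mathbb Ef|$.

Now let $f(x,y)$ be $1$-Lipschitz, where $x$ and $y$ are consecutive blocks following $h$, each of length at most $2^j\tau$. Let $f_1(x)$ be the mean of $f(x,\cdot)$ under the unconditional law of the second block. Then $f_1$ is $1$-Lipschitz, and $|\mathbb E_{hx}f(x,\cdot)-f_1(x)|\le w$. Hence $x\mapsto\mathbb E_{hx}f(x,\cdot)$ is $(\sigma_j+w)$-subgaussian under $\mathbb P_h$.

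Given $x$, the function $f(x,\cdot)$ is $\sigma_j$-subgaussian. Therefore $\sigma_{j+1}^2\le\sigma_j^2+(\sigma_j+w)^2$, and
$$\sigma_{j+1}\le\sqrt2\Big(\sigma_j\big(1+3\sqrt{\varphi(k)}\big)+k\Big).\tag{4}$$
Take $k=k_j=2^{\lfloor j/4\rfloor}\tau$ and put $a_j=\sigma_j/(2^{j/2}\tau)$. Then $a_0\le1$ and $a_{j+1}\le a_j(1+3\sqrt{\varphi(k_j)})+2^{-j/4}$. It follows that
$$a_j\le8\exp\Big(12\sum_{i\ge0}\varphi(2^i\tau)^{1/2}\Big)=8\sqrt{\Lambda/\tau}.$$

For $m>\tau$, choose $j$ with $m\le2^j\tau<2m$. Then $\sigma_j^2\le128\Lambda m$. Together with (3) at $k=\tau$, this proves both claims. For $m\le\tau$, the range of $f$ is at most $m\le\sqrt{\Lambda m}$.

**Part (b): variance.** Normalize $Pu^2=1$. Let $s_j$ be the largest value of $\|S_I\|_2$ over intervals of length at most $2^j\tau$, so that $s_0\le\tau$.

Split an interval of length at most $2^{j+1}\tau$ in halves, and remove the first $k-1$ terms of the second half. These terms have total $L^2$ norm at most $k$. For variables separated by lag $k$, Ibragimov's (1962) inequality states that $|\mathrm{Cov}(U,U')|\le2\varphi(k)^{1/2}\|U\|_2\|U'\|_2$. It gives
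$$s_{j+1}\le\sqrt2\,s_j\big(1+\sqrt{\varphi(k)}\big)+k.$$
Thus $s_j$ also satisfies (4), and every interval obeys
$$\mathbb ES_I^2\le128\Lambda|I|\,Pu^2.\tag{5}$$

**Part (b): tails.** Now normalize $|u|\le1$. Let $J=(s,t]$ have length at most $l$, and put $a=\tau+4\sqrt{128\Lambda l\,Pu^2}$. Consider a history $h$ of length $r\in[s,t]$. Discarding $\tau-1$ terms and applying Chebyshev's inequality with (5) gives
$$\mathbb P_h(|S_{(r,t]}|>a)\le1/16+\varphi_0\le1/4.$$

Stop at the first $r'\le t$ with $|S_{(r,r']}|>2a$. Given that this happens, $|S_{(r,t]}|>a$ has conditional probability at least $3/4$. So stopping has probability at most $1/3$.

At the stopping time the sum has moved by at most $b=2a+1$. Restarting there shows that $\mathbb P_h(|S_J|\ge kb)\le3^{-k}$ for all integers $k\ge0$ and all histories of length $s$. Hence $\mathbb E_h2^{|S_J|/b}\le6$.

For an integer $1\le x\le m$, split $I$ into at most $x$ intervals of length at most $l=\lceil m/x\rceil$. Successive conditioning gives $\mathbb E2^{|S_I|/b}\le6^x$, so $\mathbb P(|S_I|\ge5xb)\le e^{-x}$. Here $xb\lesssim\tau x+\sqrt{\Lambda mx\,Pu^2}$.

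For $x>m$ we have $|S_I|\le x$. Rounding up handles real $x\ge\log2$, and the claim is trivial for smaller $x$. Integrating the tail gives the moment bound. ∎

## Appendix B. Proof of Theorem 3.1

**Key Lemma.** The following lemma compares the futures of two arbitrary histories.

**Lemma B.1 (Comparison of Histories).** Let $h,h'$ be histories of length $s$. Let $F>0$ depend on the coordinates in $(s,n]$, with $\log F$ being $\lambda$-Lipschitz and $\lambda\le1/\tau$. With $K$ as in (1),
$$\mathbb E_hF\le K(\mathbb E_{h'}F^2)^{1/2}.$$

*Proof.* We use backward induction on $s$. Put $a=s+\tau$. If $a>n$, then $F$ has at most $\tau-1$ arguments and the claim is immediate.

Otherwise, obtain $\bar F$ from $F$ by freezing the coordinates in $(s,a)$ at arbitrary values. Then $|\log F-\log\bar F|\le\lambda(\tau-1)$. Let $\mu$ and $\nu$ be the laws of $Z_{[a,n]}$ under $\mathbb P_h$ and $\mathbb P_{h'}$. Their total variation distance is at most $\eta=2\varphi_0$. Normalize $\mathbb E_\nu\bar F^2=1$. It suffices to show that $\mathbb E_\mu\bar F\le1.01$.

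*The restart time.* Let $\mathcal B_t$ be generated by the coordinates in $[a,t]$, with $\mathcal B_{a-1}$ trivial. Let $p_t,q_t$ be the densities of $\mu,\nu$ with respect to $\mu+\nu$ on $\mathcal B_t$. Put $\theta=0.005$. Let $T$ be the first $t\in[a,n]$ with $p_t>(1+\theta)q_t$, and $T=\infty$ if there is none. Then
$$\mu(A\cap\{T>t\})\le(1+\theta)\,\nu(A)\qquad\text{for all }A\in\mathcal B_t.\tag{6}$$
Also, $\nu(T=t)\le\mu(T=t)/(1+\theta)$ for finite $t$. Summing over $t$ and using the total variation bound gives
$$\mu(T<\infty)\le\eta(1+\theta)/\theta.\tag{7}$$

*No restart.* By (6) with $t=n$,
$$\mathbb E_\mu[\bar F;T=\infty]\le(1+\theta)\mathbb E_\nu\bar F\le1+\theta.$$

*Restart at time $t$.* Let $V_t=\mathbb E_\nu[\bar F^2\mid\mathcal B_t]$. This is a nonnegative $\nu$-martingale with $V_{a-1}=1$.

Let $u,u'$ be histories of length $t\ge a$ that agree on $[a,t-1]$. Apply the induction hypothesis to $\bar F$ with its coordinates in $[a,t]$ fixed as in $u$. Then change coordinate $t$ to $u'_t$. This gives
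$$(\mathbb E_u\bar F)^2\le K^2e^{2\lambda}\,\mathbb E_{u'}\bar F^2.$$
Average over $u'$ drawn from $\mathbb P_{h'}$ conditioned on $Z_{[a,t-1]}=u_{[a,t-1]}$. We obtain
$$\mathbb E_u\bar F\le Ke^\lambda\,V_{t-1}(u_{[a,t-1]})^{1/2},$$
unless $u_{[a,t-1]}$ lies in a fixed $\nu$-null set. By (6), that set is $\mu$-null on $\{T>t-1\}$. Conditioning on the first $t$ coordinates on $\{T=t\}$ and summing over $t$ yields
$$\mathbb E_\mu[\bar F;T<\infty]\le Ke^\lambda\,\mathbb E_\mu W,\qquad W=V_{T-1}^{1/2}\,\mathbf 1\{T<\infty\}.$$

*The cost of a restart.* For $x>0$, let $R$ be the first $t\ge a-1$ with $V_t>x^2$. If $W>x$, then $R<T$. By (6) and the maximal inequality for nonnegative martingales,
$$\mu(W>x)\le\sum_t\mu(R=t,\,T>t)\le(1+\theta)\,\nu(R<\infty)\le\frac{1+\theta}{x^2}.$$
Combining this with (7),
$$\mathbb E_\mu W\le(1+\theta)\int_0^\infty\min\{\eta/\theta,\,x^{-2}\}\,dx=2(1+\theta)\sqrt{\eta/\theta}=4.02\cdot10^{-4}.$$
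Finally, $Ke^\lambda\le1.01e^2<7.5$. Hence $\mathbb E_\mu\bar F\le1.005+7.5\cdot4.02\cdot10^{-4}<1.01$. ∎

**Proof of Theorem 3.1.** Square Lemma B.1 and average over $h'$. This gives $\mathbb E_hF\le K(\mathbb EF^2)^{1/2}$ for the functions considered there.

Let $I_1,\dots,I_m$ be the intervals in order. Put $F_m=F$, and for fixed values $z$ of the first $k-1$ blocks put
$$F_{k-1}(z)=\big(\mathbb EF_k(z,Z_{I_k})^2\big)^{1/2}.$$
Each $\log F_k$ is $\lambda$-Lipschitz. Conditioning on the first $k-1$ blocks therefore gives $\mathbb EF_k(Z)\le K\,\mathbb EF_{k-1}(Z)$. Since $F_0^2=\mathbb EF(Z^*)^2$, this proves (1).

For (2), take $F=(|\Phi|+Lp\tau)^p$. Its logarithm is $(1/\tau)$-Lipschitz, and $K\le8$. ∎

## Appendix C. Proof of Theorem 3.2

**Key Lemmas.** The first two lemmas count the observations that remember a given past. The third compares a sequence of bounded conditional density with a Poisson sample.

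**Lemma C.1 (Conditional Counts).** Let $g_i:\mathcal Z\to[0,1]$, and put $S=\sum_{i>s}g_i(Z_i)$, $v=\mathbb ES$ and $b=4v+\tau$. For every history $h$ of length $s$ and every integer $k\ge0$, we have $\mathbb P_h(S\ge kb)\le2^{-k}$. In particular, $\mathbb E_hS\le8v+2\tau$.

*Proof.* For any history $u$ of length $t\ge s$, Markov's inequality gives
$$\mathbb P_u\Big(\sum_{i>t}g_i(Z_i)>b-1\Big)\le\mathbb P\Big(\sum_{i\ge t+\tau}g_i(Z_i)>4v\Big)+\varphi_0\le\frac12.$$
For $k\ge1$, the partial sum is at most $kb$ when it first exceeds $kb-1$. To exceed $(k+1)b-1$, the remaining terms must then sum to more than $b-1$. Induction gives $\mathbb P_h(S>kb-1)\le2^{-k}$. Summing the tail gives $\mathbb E_hS\le2b$. ∎

For a history $h$ of length $s$ and $i>s$, let $\mu_{h,i}$ be the law of $Z_i$ under $\mathbb P_h$. Take jointly measurable densities of $\mu_{h,i}$ and $P$ with respect to their sum. Let $A_{h,i}$ be the set where the first density exceeds $16$ times the second. Then $\mu_{h,i}(A_{h,i})\ge16P(A_{h,i})$, and $\mu_{h,i}\le16P$ outside $A_{h,i}$.

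Call $i$ *exceptional for $s$* if $Z_i\in A_{Z_{\le s},i}$, and let $\Xi_s$ be the number of such indices. For $s=0$, we take all these sets to be empty.

**Lemma C.2 (Few Exceptional Indices).** For every $s$ and every integer $k\ge0$, we have $\mathbb P(\Xi_s\ge2k\tau)\le2^{-k}$.

*Proof.* Fix $h$ and apply Lemma C.1 with $g_i=\mathbf 1_{A_{h,i}}$. Then $16v\le\mathbb E_h\Xi_s\le8v+2\tau$. Hence $v\le\tau/4$ and $b\le2\tau$. ∎

Add a dummy point $*$ to $\mathcal Z$, and set $g(*)=0$ for all $g\in\mathcal G$.

**Lemma C.3 (Poisson Comparison).** Let $W_1,\dots,W_k$ take values in $\mathcal Z\cup\{*\}$. Suppose that the conditional law of $W_l$ given $W_{<l}$, restricted to $\mathcal Z$, is at most $c_lP$ for a constant $c_l$. If $\Pi$ is a Poisson process of intensity $(\sum_lc_l)P$, then
$$\mathbb E\sup_g\sum_lg(W_l)\le2\,\mathbb E\sup_g\sum_{x\in\Pi}g(x).$$

*Proof.* Take independent Poisson processes $\Pi_l$ of intensity $c_lP$. We construct the $W_l$ in order, using fresh randomness at each step.

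Given $W_{<l}$, let $Q$ be the required conditional law restricted to $\mathcal Z$, and let $q\le1$ be its mass. Put $\alpha=(1-e^{-q})/q\ge1/2$, with $\alpha=1$ if $q=0$. Thin $\Pi_l$ to a Poisson process of intensity $Q$.

- If the thinned process is nonempty, let $W_l$ be a uniformly chosen point of it, and put $\xi_l=1$. This contributes $\alpha Q$ to the law of $W_l$.
- Otherwise, draw $W_l$ from the probability measure $e^q\big((1-\alpha)Q+(1-q)\delta_*\big)$, and put $\xi_l=0$.

The sequence $W$ has the required law. Later steps use the past only through the $W_l$, so $\mathbb E[\xi_l\mid W]\ge1/2$ whenever $W_l\ne*$. By Jensen's inequality,
$$\mathbb E\sup_g\sum_lg(W_l)\le2\,\mathbb E\sup_g\sum_l\xi_lg(W_l).$$
Each $W_l$ with $\xi_l=1$ belongs to $\Pi_l$, and the superposition of the $\Pi_l$ has the law of $\Pi$. ∎

**Proof of Theorem 3.2.** Put $U(k)=\mathbb E\sup_g\sum_{l\le k}g(X_l)$ and $U=U(N)$. We may assume $n\ge2$ and $0<U<\infty$. Let $\Omega$ be the event that $\Xi_s\le\rho$ for all $s<n$. By Lemma C.2, $\mathbb P(\Omega^c)\le1/n$.

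*Levels.* For $0\le j\le J=\lceil\log_2n\rceil$, the level-$j$ blocks are the nonempty sets $(k2^j,(k+1)2^j]\cap[n]$. Let $s_j(i)$ be the left endpoint $k2^j$ of the block containing $i$. The *level of $i$* is the least $j$ such that $i$ is not exceptional for $s_j(i)$. It exists because $s_J(i)=0$, and it is determined by $Z_{\le i}$.

For a level-$j$ block $B$, let $E_B$ be the set of its indices of level $j$. If $j\ge1$, each $i\in E_B$ is exceptional for $s_{j-1}(i)$ but not for $s_j(i)$. So $s_{j-1}(i)$ is the common midpoint $k2^j+2^{j-1}$. Thus $|E_B|\le\rho$ on $\Omega$. This also holds for $j=0$, where $|E_B|\le1$.

*One level.* Fix $j$. For each level-$j$ block, draw an independent uniform $r_B\in[\rho]$. Let $W_B=Z_i$ if $i$ is the $r_B$-th element of $E_B$, and let $W_B=*$ if there is no such element. By Jensen's inequality,
$$\mathbb E\Big[\sup_g\sum_B\sum_{i\in E_B}g(Z_i);\,\Omega\Big]\le\rho\,\mathbb E\sup_g\sum_Bg(W_B).$$

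No index of $E_B$ is exceptional for the left endpoint of $B$. Given the observations and ranks before $B$, the law of $W_B$ on $\mathcal Z$ is therefore at most $(16|B|/\rho)P$. So Lemma C.3 applies, with total intensity $16n/\rho\le16N$.

The function $U(\cdot)$ is nondecreasing and subadditive, so $U(k)\le(k/N+1)U$. Hence the Poisson supremum has mean at most $17U$, and each level contributes at most $34\rho U$.

*The event $\Omega^c$.* Let $G=\sup_gg$. Since $\mathbb E\max_{l\le N}G(X_l)\le U$, this maximum is at most $2U$ with probability at least $1/2$. Considering the disjoint events on which exactly one $G(X_l)$ exceeds $2U$, we get
$$U\ge\frac N2\,\mathbb E[G(X_1);G(X_1)>2U].$$
Therefore
$$\mathbb E\Big[\sum_iG(Z_i);\Omega^c\Big]\le2Un\,\mathbb P(\Omega^c)+\frac{2nU}N\le4\rho U.$$
Adding the $J+1$ levels completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

Put $g(z;w)=\ell(\mathcal A(z),w)-\int\ell(\mathcal A(z),\cdot)\,dP$. This function is $2\gamma$-Lipschitz in $z$, has $P$-mean zero in $w$, and satisfies $|g|\le M$. Also, $n\,\mathrm{gap}(Z)=\sum_ig(Z;Z_i)$. Fix $p\ge1$.

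**Telescoping.** Halve $[n]$ recursively into a binary tree of intervals, with singleton leaves and depth $\lceil\log_2n\rceil$. For a node $B$, let $G_B(z;w)$ be $g(z;w)$ with $z_B$ integrated against the unconditional law of $Z_B$. At the root this is a fixed function $\bar g(w)$. At a leaf it differs from $g$ by at most $2\gamma$.

For a node $B$ with parent $B^+$, define
$$\Delta_B=G_B-G_{B^+},\qquad\Phi_B(z)=\sum_{i\in B}\Delta_B(z;z_i).$$
Summing along the path from each leaf to the root gives
$$n\,|\mathrm{gap}(Z)|\le\Big|\sum_i\bar g(Z_i)\Big|+\sum_{B\ne[n]}|\Phi_B(Z)|+2\gamma n.\tag{8}$$
The first sum is at most $Mn$, and $\min\{n,\tau p\}\le\sqrt{\Lambda np}$. Proposition 2.5(b) therefore bounds its $L^p$ norm by $CM\sqrt{\Lambda np}$.

**Decoupling one node.** Fix $B$ with sibling $B'$, and let $m=|B^+|$. The function $\Delta_B$ does not depend on $z_B$, has $P$-mean zero in $w$, and is $4\gamma$-Lipschitz in $z$. It also satisfies $|\Delta_B|\le2\gamma m$, because $G_B$ and $G_{B^+}$ are averages of $g$ over samples that agree outside $B^+$.

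A change outside $B$ moves each term of $\Phi_B$ by at most $4\gamma$. A change inside $B$ moves one term by at most $4\gamma m$. So $\Phi_B$ is $4\gamma m$-Lipschitz.

Apply (2) to the partition into $B$, $B'$, the indices before $B^+$, and the indices after $B^+$. With $q=2p$,
$$\|\Phi_B(Z)\|_p\lesssim\|\Phi_B(Z^*)\|_q+\gamma mp\tau.\tag{9}$$

**The size of $\Delta_B$.** Fix $w$ and the coordinates outside $B^+$. Regard $g$ as a $2\gamma$-Lipschitz function $f$ on $\mathcal Z^{B^+}$.

Then $G_B(Z^*;w)$ is a $2\gamma$-Lipschitz function of $Z^*_{B'}$ with mean $\mathbb Ef(Z^*_{B^+})$, while $G_{B^+}=\mathbb Ef(Z_{B^+})$. These two means differ by at most $C\gamma\sqrt{\Lambda m}$. To see this, condition on the history at the end of the left child of $B^+$, and apply the second claim of Proposition 2.5(a) to the right child.

The first claim of Proposition 2.5(a) now gives $\|\Delta_B(Z^*;w)\|_q\lesssim\gamma\sqrt{\Lambda mq}$ for every $w$. Let $V=\|\Delta_B(Z^*;\cdot)\|_{L^2(P)}$. Since $q\ge2$, Jensen's inequality and Fubini's theorem give
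$$\|V\|_q\lesssim\gamma\sqrt{\Lambda mq}.$$

**Summing over the block.** The block $Z_B^*$ has the law of $Z_B$ and is independent of the function $\Delta_B(Z^*;\cdot)$. Apply Proposition 2.5(b) conditionally on the other blocks, and then integrate:
$$\|\Phi_B(Z^*)\|_q\lesssim\sqrt{\Lambda mq}\,\|V\|_q+\tau q\gamma m\lesssim\Lambda\gamma mq.$$
By (9), $\|\Phi_B(Z)\|_p\lesssim\Lambda\gamma p|B^+|$. Since $\sum_B|B^+|\le2n\lceil\log_2n\rceil$, inequality (8) yields
$$\|\mathrm{gap}(Z)\|_p\lesssim\Lambda\gamma p\log(en)+M\sqrt{\Lambda p/n}.$$
Markov's inequality with $p=\log(e/\delta)$ completes the proof. ∎

## Appendix E. Proof of Theorem 4.2

We use two published results. Here $\gamma_1$ and $\gamma_2$ denote the generic chaining functionals.

**Decomposition** (Talagrand, 2021, Theorem 6.8.3). Let $\mathcal F\subset L^2(P)$ be a countable class of mean-zero functions, and let $S=\mathbb E\sup_f|\sum_{k\le N}f(X_k)|$. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$, where $0\in\mathcal F_1$ and
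$$\gamma_2(\mathcal F_1,L^2)\lesssim\frac S{\sqrt N},\qquad\gamma_1(\mathcal F_1,L^\infty)\lesssim S,\qquad\mathbb E\sup_{f\in\mathcal F_2}\sum_{k\le N}|f(X_k)|\lesssim S.$$

**Chaining with two distances** (Talagrand, 2021, Section 4.5). Suppose that a process $(Y_t)_{t\in T}$ satisfies
$$\mathbb P\big(|Y_s-Y_t|>\sqrt x\,d_2(s,t)+x\,d_1(s,t)\big)\le2e^{-x}$$
for all $s,t\in T$ and $x>0$. Then $\mathbb E\sup_{s,t}|Y_s-Y_t|\lesssim\gamma_2(T,d_2)+\gamma_1(T,d_1)$.

*Proof of Theorem 4.2.* If $\rho>n$, then $N=1$ and the triangle inequality gives $D_n\le D_1^{\rm iid}$. So assume $\rho\le n$, which implies $n\le\rho N\le2n$.

Center the class, and assume that $S=ND_N^{\rm iid}(\mathcal F)$ is finite. Take the decomposition above. Since $\mathcal F$ is countable, we may pass to countable subclasses of $\mathcal F_1$ and $\mathcal F_2$. Put $Y_f=\sum_{i\le n}(f(Z_i)-Pf)$.

Proposition 2.5(b) supplies the increment condition on $\mathcal F_1$. Since $\tau\le\Lambda\le\rho$ and $n/N\le\rho$,
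$$\mathbb E\sup_{\mathcal F_1}|Y_f|\lesssim\sqrt{\Lambda n}\,\frac S{\sqrt N}+\tau S\lesssim\rho S.$$

On $\mathcal F_2$, we have $\sup P|f|\lesssim S/N$ by Jensen's inequality. Theorem 3.2, applied to the functions $|f|$, gives
$$\mathbb E\sup_{\mathcal F_2}|Y_f|\le\mathbb E\sup_{\mathcal F_2}\sum_{i\le n}|f(Z_i)|+n\sup_{\mathcal F_2}P|f|\lesssim\rho\log(en)\,S.$$
Add the two bounds, divide by $n$, and use $\rho S/n\le2D_N^{\rm iid}(\mathcal F)$. ∎

## Appendix F. Proof of Theorem 4.3

Keep only the $N$ observations $Z_1,Z_{1+\tau},Z_{1+2\tau},\dots$. They satisfy Assumption 2.3 with lag $1$. Fix $\varepsilon\in(0,1]$, and group them into $m=\lfloor N/b\rfloor$ consecutive blocks of length $b=\lceil1/\varepsilon\rceil$.

Let $\mathcal E$ be the family of error sets $A$ of classifiers in $\mathcal H$ with $P(A)>\varepsilon$. We may assume that it is nonempty. Let $\xi_k(A)$ indicate that block $k$ meets $A$.

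**Each block meets $A$ with constant probability.** The expected number of points of a block in $A$ is $v=bP(A)\ge1$. Condition on the history at the first such point and apply Lemma C.1 with lag $1$. This gives $v\le(8v+3)\,\mathbb E\xi_k(A)$, so $\mathbb E\xi_k(A)\ge1/11$.

**Decoupling.** Treat each block as one coordinate. The sequence of blocks again satisfies Assumption 2.3 with lag $1$, and $Y=\min_{A\in\mathcal E}\sum_k\xi_k(A)$ is $1$-Lipschitz. Let $Y^*$ be its value for independent blocks. By (1) with $\tau=\lambda=1$,
$$\mathbb P(Y=0)\le\mathbb Ee^{-Y}\le1.01^m\big(\mathbb Ee^{-2Y^*}\big)^{1/2}.$$

**Symmetrization.** Let $\xi_k^*$ and $\xi_k'$ be the indicators for two independent copies of the independent blocks. By Jensen's inequality,
$$\mathbb Ee^{-2Y^*}\le e^{-0.6m/11}\;\mathbb E\sup_{A\in\mathcal E}\prod_{k=1}^me^{0.6\xi_k'(A)-2\xi_k^*(A)}.$$
For each $k$ independently, swap the two copies of block $k$ with probability $1/2$. This preserves the joint law.

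For fixed data and fixed $A$, each factor has mean at most $1$ over its swap, because $(e^{0.6}+e^{-2})/2<1$. By Sauer's lemma, $\mathcal E$ has at most $(2eN/d)^d$ traces on the two copies. The last expectation is therefore at most $(2eN/d)^d$.

Since $0.3/11-\log1.01>1/60$, we conclude that
$$\mathbb P(Y=0)\le(2eN/d)^{d/2}e^{-m/60},\qquad m\ge N\varepsilon/2-1.$$
A consistent classifier with error above $\varepsilon$ forces $Y=0$. Choosing $\varepsilon$ as in the theorem makes this probability at most $\delta$. If that value exceeds $1$, there is nothing to prove. ∎

## Appendix G. Proof of Proposition 4.4

Let $P$ be uniform on $[0,1]$, and let $\varepsilon=k^{-r}/3$. Form $\lfloor n/k\rfloor\ge n/(2k)$ independent blocks of length $k$. With probability $\varepsilon$, a block repeats a single draw from $P$. Otherwise it is i.i.d. Any leftover observations are independent draws from $P$.

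If $l\ge k$, then $\beta(l)=0$. For $l<k$, at most one block meets both sides of a cut. Making that block i.i.d. makes the two sides independent, and changes the joint law and each marginal by at most $\varepsilon$. Hence $\beta(l)\le3\varepsilon\le l^{-r}$.

**Part (a).** Let the algorithm output its sample, and put
$$\ell(z,w)=\min\{1,\ \#\{i:z_i=w\}/k\}.$$
The algorithm is $(1/k)$-stable and has risk $0$ under $P$. Every point of a repeated block has loss $1$, so $\mathbb E\,\mathrm{gap}\ge\varepsilon/2$.

**Part (b).** Take the indicators of $n^3$ equal subintervals of $[0,1]$. Among $N\le n$ independent points, two share a subinterval with probability at most $N^2/n^3\le1/N$. Hence $D_N^{\rm iid}\le2/N$.

In the dependent sample, a repeated block occurs with probability at least $1-\exp(-n/(6k^{1+r}))$. This is bounded below by a positive constant depending only on $r$. On that event, the deviation is at least $k/n-n^{-3}\ge k/(2n)$. ∎
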